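\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,booktabs,natbib,enumerate,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}

\title{Overlapping Ownership and the Limits of Logit Pass-Through}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under logit demand, price competition among separately owned multiproduct firms has one equilibrium, and \citet{koh} shows that its pass-through matrix is the sum of a convergent series of price adjustments. This paper asks how far these two conclusions extend when firms place weight on their rivals' profits. Both hold in every logit market under passive cross-ownership. Under common ownership with proportional control, both hold if investor concentration is the same at all firms. For at most three commonly owned firms, no two with proportional shareholdings, they hold in every market if and only if no profit weight exceeds one. The number three is sharp. An explicit four-firm shareholding with no weight above one admits markets with at least three equilibria, a divergent series, and arbitrarily large responses of either sign to a uniform tax. Symmetric nonnegative weights preserve both conclusions when their matrix is positive semidefinite; without that condition, $4n+1$ firms can have $2^n$ equilibria. The counterexamples with weights at most one use a dominant firm and a small outside share.
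\end{abstract}

\section{Introduction}

A cost increase starts a sequence of price adjustments. The affected firm moves, its rivals answer, and it moves again. An incidence prediction is easiest to defend when this sequence settles down and has only one equilibrium at which to settle. Logit demand with a common price coefficient is the standard setting in which both properties are guaranteed. Its Bertrand equilibrium is unique for any assignment of products to firms \citep{ks,ns}. \citet{koh} adds that the rounds of adjustment form a convergent Neumann series at every equilibrium, so pass-through can be approximated by truncating them.

These guarantees assume that each firm cares only about its own profit. Work on minority stakes and institutional investors keeps the Bertrand pricing equations but replaces the zero--one ownership matrix with a matrix of profit weights \citep{brv,bcsb}. Koh's framework also admits such weights, and his merger analysis moves them continuously from zero to one. His convergence result, however, is proved only for separate ownership. The extension looks harmless, since demand is unchanged and each firm still has a unique best response.

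This paper identifies weights for which the extension is valid and constructs examples that mark its limits. Demand is plain logit throughout. The question asked of each matrix of weights is whether uniqueness and convergence hold for all product qualities and costs.

The answer depends on how the overlap arises. When firms hold passive stakes in one another, a firm that cares about a rival also cares about whomever that rival cares about. Prices then remain strategic complements at equilibrium, and both conclusions survive. When outside investors hold stakes in several firms, this transitivity can fail. A firm may regard its partner's price as too high, because the partner is protecting a third firm. Best-response slopes can then be negative and large, and the row-sum argument for convergence no longer applies.

Two results recover convergence without complementarity. The first covers any number of firms whose nonnegative weights form a symmetric positive semidefinite matrix. It includes common ownership with proportional control whenever investor concentration is equal across firms. The second allows unequal concentration among at most three firms, provided no weight exceeds one.

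None of these restrictions can simply be dropped. Any weight above one between two firms with nonproportional shareholdings produces multiple equilibria in some market. With four firms, multiplicity can arise even when no weight exceeds one; four investors with stakes of one and ten percent suffice. Symmetry without semidefiniteness permits an arbitrarily large spectral radius with three firms, and exponentially many equilibria as the number of firms grows. These are worst-case statements. The examples with weights at most one have a dominant firm and large markups, and I do not claim that they describe typical industries.

Two applications follow. Under cross-ownership, every product passes through a fraction between zero and one of a uniform tax. Under the common-ownership structures in the counterexamples, average pass-through has neither an upper nor a lower bound, so a tax can raise consumer surplus. For mergers, the convergence result verifies under logit the regularity assumption behind Koh's integral formula for the full price effect.

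\subsection{Related Literature}

The closest result is Example 1 of \citet{koh}, which proves convergence for separately owned logit firms. I use his expansion unchanged. Part (i) of Proposition~\ref{prop:conv} extends his row-sum argument, while parts (ii) and (iii) require other methods. The counterexamples concern weights outside his theorem and contradict none of his claims.

Uniqueness under logit with separate ownership is established by \citet{mr} for single-product firms and by \citet{ks} and \citet{ns} for multiproduct firms. The aggregative approach of Nocke and Schutz uses the fact that rivals affect a firm's payoff through one scalar. Profit weights remove this property, because rivals' margins enter the payoff as well. The passage from a local Jacobian condition to global uniqueness is standard \citep{kellogg,vives}, and \citet{ms} discuss it for logit pricing. The new work here lies in locating the eigenvalues. \citet{theo} gives an early instance, in quantity competition, of best-response stability depending on the number of firms.

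The common-ownership objective comes from \citet{rot}, \citet{bs}, and \citet{os}. \citet{bcsa} decompose its weights into the cosine similarity of shareholdings and a ratio of investor concentrations. They also document weights above one and associate them with incentives for tunneling. \citet{gms} study the weights generated by cross-ownership. The transitivity of those weights is the known path-product property of inverse M-matrices \citep{js}. Equilibrium under overlapping ownership has been analyzed in other settings, including symmetric oligopoly \citep{lv,vv} and product design \citep{miy}. I know of no earlier uniqueness theorem or multiplicity example for logit pricing with general heterogeneous weights. Finally, a tax that lowers prices recalls Edgeworth's paradox, which \citet{av} study for a multiproduct monopolist. Here the paradox arises from ownership, under a demand system that otherwise excludes it for uniform taxes.

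Section~\ref{sec:setup} sets out the pricing game. Section~\ref{sec:conv} gives the convergence results and Section~\ref{sec:limits} the counterexamples. Section~\ref{sec:apps} treats taxes and mergers, and Section~\ref{sec:concl} closes with what remains open. All proofs are in the appendix.

\section{Setup}\label{sec:setup}

\subsection{Model}

Firms $f=1,\dots,F$ sell disjoint, finite, nonempty sets of products $\mathcal J_f$, and $f(j)$ denotes the seller of product $j$. Money is measured so that the common price coefficient is one. Market shares are
\[
s_j=\frac{e^{\delta_j-p_j}}{1+\sum_k e^{\delta_k-p_k}},\qquad
S_f=\sum_{j\in\mathcal J_f}s_j,\qquad s_0=1-\sum_fS_f .
\]
A \emph{market} is a choice of qualities $\delta_j\in\mathbb R$ and constant marginal costs $c_j\geq0$. Firm $f$ earns operating profit $\pi_f$ and sets its prices to maximize $\Pi_f$, where
\[
\pi_f=\sum_{j\in\mathcal J_f}(p_j-c_j)s_j,\qquad \Pi_f=\sum_g\Omega_{fg}\pi_g .
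\]
The $F\times F$ matrix of \emph{profit weights} $\Omega$ is always nonnegative with unit diagonal. Separate ownership is the case $\Omega=I$.

An \emph{equilibrium} is a pure-strategy Nash equilibrium with positive markups. When no weight exceeds one, every pure-strategy Nash equilibrium has positive markups (Appendix~\ref{app:basic}). Write $S,\pi,\Pi$ for the firm-level vectors and $\widehat S=\diag(S)$.

\subsection{Two Sources of Profit Weights}

Under \emph{cross-ownership}, firm $f$ holds a passive fraction $A_{fg}\geq0$ of firm $g$, with $A_{ff}=0$ and $\sum_fA_{fg}<1$ for each $g$. Each firm maximizes its total earnings, including income from these stakes. With $B=(I-A)^{-1}$, the weights are $\Omega_{fg}=B_{fg}/B_{ff}$.

Under \emph{common ownership}, investor $i$ holds a fraction $\beta_{if}\geq0$ of firm $f$. Control is proportional throughout: the firm maximizes $\sum_i\beta_{if}\sum_g\beta_{ig}\pi_g$. Shares not listed belong to holders of negligible size. Writing $\beta_f\neq0$ for the vector of stakes in firm $f$,
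\begin{equation}\label{eq:gram}
\Omega_{fg}=\frac{G_{fg}}{G_{ff}},\qquad G_{fg}=\beta_f^\top\beta_g .
\end{equation}
The matrix $G$ is positive semidefinite, and $G_{ff}$ is firm $f$'s \emph{investor concentration}. By the Cauchy--Schwarz inequality, $\Omega_{fg}\Omega_{gf}<1$ unless $\beta_f$ and $\beta_g$ are proportional. A single weight can nevertheless exceed one.

\subsection{The Pass-Through Expansion}

Let $\Psi=\partial\mathbf p/\partial\mathbf c^\top$ be the pass-through matrix. \citet[Proposition 2]{koh} divides each first-order condition by the own-price slope of demand and expands the inverse of the resulting Jacobian around its diagonal. The next lemma evaluates this expansion for general weights. Define the firm-level \emph{feedback matrix} $T$ by
\begin{equation}\label{eq:T}
T_{fg}=S_g(\Pi_f-\Omega_{fg}\Pi_g)=S_g\sum_h(\Omega_{fh}-\Omega_{fg}\Omega_{gh})\pi_h .
\end{equation}
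Its diagonal is zero. Call an equilibrium \emph{regular} if $I-T$ is invertible.

\begin{lemma}[Equilibrium and feedback]\label{lem:basic}
\leavevmode
\begin{enumerate}[(i)]
\item Prices form a Nash equilibrium if and only if every product of each firm $f$ has markup $m_f=1+\Pi_f$.
\item The vectors of firm shares that occur in an equilibrium of some market form the set
\[
\mathcal S=\{S\gg0:\ \one^\top S<1,\ \rho(\Omega\widehat S)<1\},
\]
where $\rho$ denotes spectral radius. Markups are $m=(I-\Omega\widehat S)^{-1}\one$, so $T$ depends on the market only through $S$.
\item At an equilibrium, Koh's expansion is $\sum_{n\geq0}(T^{\mathcal J})^n\Psi_0$, where
\[
T^{\mathcal J}_{jk}=T_{f(j)f(k)}\frac{s_k}{S_{f(k)}},\qquad
(\Psi_0)_{jk}=\mathbf 1\{j=k\}-\Omega_{f(j)f(k)}s_k .
\]
It converges if and only if $\rho(T)<1$. At a regular equilibrium, $\Psi=(I-T^{\mathcal J})^{-1}\Psi_0$.
\end{enumerate}
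\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

Part (i) concerns global optimality, so every equilibrium constructed below survives arbitrary price deviations. A firm's optimal markup is one plus the maximized value of its objective. By the envelope theorem, $T_{fg}$ is therefore the slope of firm $f$'s best response to a common increase in firm $g$'s prices. The condition $\rho(T)<1$ says that simultaneous best responses are linearly stable.

Two identities will be used repeatedly. With $D=\diag(S_f\Pi_f)$, the relations $\Pi=\Omega\pi$ and $\pi=S+D\one$ give
\begin{equation}\label{eq:ident}
T=\Omega(\pi S^\top-D),\qquad T\one=\Omega S-s_0\Pi .
\end{equation}

\section{Convergence under Overlapping Ownership}\label{sec:conv}

\subsection{From Local Feedback to the Number of Equilibria}

Say that $\Omega$ is \emph{convergent} if $\rho(T)<1$ for every $S\in\mathcal S$. Say that $\Omega$ \emph{has a fold} if $\det(I-T)<0$ for some $S\in\mathcal S$. Neither property depends on how many products each firm sells.

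\begin{lemma}[Consequences of convergence and folds]\label{lem:index}
If $\Omega$ is convergent, every market has exactly one equilibrium. If $\Omega$ has a fold, then:
\begin{enumerate}[(i)]
\item each market in a nonempty open set has at least three regular equilibria, and the expansion diverges at one of them;
\item $\Psi$ is unbounded over the regular equilibria of all markets.
\end{enumerate}
Moreover, $\Omega$ has a fold whenever one of its principal submatrices does.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:index}.
\end{proof}

\subsection{Three Classes of Convergent Weights}

Call $\Omega$ \emph{transitive} if $\Omega_{fh}\geq\Omega_{fg}\Omega_{gh}$ for all $f,g,h$.

\begin{proposition}[Convergent weights]\label{prop:conv}
The matrix $\Omega$ is convergent in each of the following cases.
\begin{enumerate}[(i)]
\item It is transitive and no weight exceeds one. This includes every cross-ownership structure.
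\item It is symmetric and positive semidefinite. This includes every common-ownership structure with equal investor concentration across firms.
\item It arises from common ownership, no weight exceeds one, and $F\leq3$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

In case (i), equation \eqref{eq:T} makes $T$ nonnegative and \eqref{eq:ident} bounds its row sums. At $\Omega=I$ these sums are $S_f(1-s_0-S_f)/(1-S_f)$, which is Koh's bound. The other two cases allow negative entries. The proof of (ii) represents firms as unit vectors and splits the feedback into a positive part along their profit-weighted sum and a negative part orthogonal to it. The equilibrium conditions limit the coupling between the two parts. The proof of (iii) uses the fact that, among three such firms, at most one of the six best-response slopes is negative.

\begin{remark}[A large outside share]\label{rem:outside}
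If no weight exceeds one, then $m_f\leq1/s_0$, so $|T_{fg}|\leq S_g(1-s_0)/s_0$ and $\|T\|_\infty\leq(1-s_0)^2/s_0$. The expansion thus converges at any equilibrium with $s_0>(3-\sqrt5)/2\approx0.382$, whatever the pattern of such weights. A counterexample with these weights needs a market in which most consumers buy.
\end{remark}

\section{Limits of the Convergence Result}\label{sec:limits}

\subsection{A Dominant-Firm Limit}

Most of the counterexamples come from letting the share of firm 1 approach one. A small firm that places weight on firm 1 then charges a large markup. Its share vanishes but its profit does not, so it continues to affect the other firms' pricing.

\begin{lemma}[Feedback with a dominant firm]\label{lem:dom}
Suppose $\Omega_{1g}\Omega_{g1}<1$ for all $g\geq2$. Choose $\nu_2,\dots,\nu_F\geq0$ with $\bar\nu=\sum_{g\geq2}\nu_g\leq1$, and set $\sigma_g=\nu_g/(1-\Omega_{1g}\Omega_{g1})$. Define $T^*$ by
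\[
T^*_{fg}=\sigma_g(\Omega_{f1}-\Omega_{fg}\Omega_{g1})\quad(g\geq2),\qquad
\sum_{g\geq1}T^*_{fg}=\bar\nu\,\Omega_{f1},
\]
for every $f$; the row sums determine the first column. In particular, $T^*_{1g}=\nu_g$ for $g\geq2$. Then $T^*$ is a limit of equilibrium feedback matrices.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:dom}.
\end{proof}

Determinants and eigenvalues are continuous. A strict inequality for $T^*$ therefore holds at an equilibrium in which all shares are positive.

\subsection{Common Ownership}

\begin{proposition}[Folds under common ownership]\label{prop:fold}
\leavevmode
\begin{enumerate}[(i)]
\item If $\Omega_{fg}>1$ and $\Omega_{fg}\Omega_{gf}<1$ for some $f,g$, then $\Omega$ has a fold.
\item Let four investors hold the following percentage stakes in four firms:
\[
\begin{array}{c|cccc}
&\text{Firm 1}&\text{Firm 2}&\text{Firm 3}&\text{Firm 4}\\\hline
\text{Investor A}&10&10&10&0\\
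\text{Investor B}&1&1&0&1\\
\text{Investor C}&1&0&0&0\\
\text{Investor D}&0&1&0&0
\end{array}
\]
No common-ownership weight exceeds one, yet $\Omega$ has a fold.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:fold}.
\end{proof}

In part (ii), firms 3 and 4 each place full weight on firms 1 and 2 and none on each other. The example does not depend on any weight being exactly one, because having a fold is an open condition on $\Omega$. Dividing the remaining shares among sufficiently many small undiversified investors preserves the fold and makes every off-diagonal weight strictly less than one.

Propositions~\ref{prop:conv} and~\ref{prop:fold} together give an exact boundary.

\begin{corollary}[Three firms and no more]\label{cor:three}
Consider common ownership with no two firms having proportional shareholdings. If $F\leq3$, the following are equivalent:
\begin{enumerate}[(a)]
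\item no profit weight exceeds one;
\item the expansion converges at every equilibrium of every market;
\item every market has a unique equilibrium.
\end{enumerate}
For every $F\geq4$, condition (a) remains necessary for (b) and for (c), but implies neither.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:fold}.
\end{proof}

Equal concentration in Proposition~\ref{prop:conv}(ii) also cannot be replaced by near equality alone. Percentage stakes $\beta_1=(1+\varepsilon,\varepsilon)$ and $\beta_2=(1,0)$ give $\Omega_{21}=1+\varepsilon$, and hence a fold, however small $\varepsilon>0$ is.

\subsection{Symmetric Weights}

Weights may also be specified directly as conduct parameters. Restricting them to be symmetric and to lie in $[0,1]$ does not ensure convergence. In the following family near joint profit maximization, semidefiniteness gives the exact threshold to first order.

\begin{proposition}[Sharpness of semidefiniteness]\label{prop:sym}
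Fix $L>0$ and let
\[
\Omega=\begin{pmatrix}
1&1-\varepsilon&1-\varepsilon\\
1-\varepsilon&1&1-L\varepsilon\\
1-\varepsilon&1-L\varepsilon&1
\end{pmatrix},\qquad 0<\varepsilon<\min\{1,1/L\}.
\]
This matrix is positive semidefinite if and only if $L\leq4-2\varepsilon$, and
\begin{equation}\label{eq:lower}
\sup_{S\in\mathcal S}\rho(T)\geq\frac{L(1-\varepsilon)}{4-2\varepsilon}.
\end{equation}
For all sufficiently small $\varepsilon$, it is convergent if $L<4$, is not convergent if $L>4$, and has a fold if $L>8$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sym}.
\end{proof}

When all weights equal one, $T=0$. Taking $L$ large and then $\varepsilon$ small shows that weights arbitrarily close to this case can produce an arbitrarily large spectral radius. With more firms, the number of equilibria can grow exponentially.

\begin{proposition}[Exponentially many equilibria]\label{prop:exp}
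For every $n\geq1$ there are a symmetric matrix of zero--one weights on $4n+1$ single-product firms and a logit market with at least $2^n$ equilibria.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Incidence of a Uniform Tax}

A small per-unit tax on all products changes prices at the rate $\Psi\one$. Consumer surplus falls at the rate $\mathbf s^\top\Psi\one$, where $\mathbf s$ is the vector of product shares.

\begin{proposition}[Uniform-tax incidence]\label{prop:tax}
At every regular equilibrium,
\begin{equation}\label{eq:tax}
\mathbf s^\top\Psi\one=1-s_0\,\frac{\det(I+\Omega D)}{\det(I-T)} .
\end{equation}
If $\Omega$ is transitive and no weight exceeds one, every entry of $\Psi\one$ lies in $(0,1)$. If $\Omega$ arises from common ownership and has a fold, then $\mathbf s^\top\Psi\one$ is unbounded both above and below over the regular equilibria of all markets.
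\end{proposition}
\begin{proof}
See Appendix~\ref{app:tax}.
\end{proof}

Thus the four-firm shareholding of Proposition~\ref{prop:fold} restricts neither the sign nor the size of consumer incidence. The proposition makes no claim about the stability of the equilibria involved. When a weight exceeds one, prices can fall at a stable equilibrium with less extreme shares.

\begin{example}[A tax that lowers both prices]
One investor holds $3\%$ of firm 1 and $1\%$ of firm 2, and another holds $9\%$ of firm 1. Then $\Omega_{12}=1/30$ and $\Omega_{21}=3$. Shares $S=(20/31,\,3/10)$ and markups $m=(3.1,\,10)$ give $\pi=(2,3)$ and satisfy $m=\one+\Omega\pi$, so they form an equilibrium of some market. With one product per firm,
\[
T=\begin{pmatrix}0&27/50\\54/31&0\end{pmatrix},\qquad
\Psi_0\one=\frac1{31}\begin{pmatrix}10.69\\-38.3\end{pmatrix},\qquad
\Psi\one\approx\begin{pmatrix}-5.4\\-10.7\end{pmatrix}.
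\]
Here $\rho(T)\approx0.97$, and both prices fall by several times the tax. The same weights with $S=(30/41,\,3/13)$ and $m=(4.1,\,13)$ give $T_{12}T_{21}\approx1.23$, which exhibits the fold without taking a limit.
\end{example}

\subsection{The Merger Path}

\citet[Section 6.3]{koh} links premerger and postmerger pricing by giving the merging firms a mutual weight $\eta\in[0,1]$. He writes the full price effect as an integral of local responses, on the assumption that a regular equilibrium path exists. Under logit that assumption always holds.

\begin{corollary}[Regularity of the logit merger path]\label{cor:merger}
Let a group of firms place weight $\eta$ on one another, with all other off-diagonal weights zero. In every market and for every $\eta\in[0,1]$, equilibrium is unique and regular, and the expansion converges. Equilibrium prices are continuously differentiable in $\eta$.
\end{corollary}
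\begin{proof}
See Appendix~\ref{app:merger}.
\end{proof}

The rate of convergence is not uniform across markets and weights. For two merging firms and $\eta<1$, Lemma~\ref{lem:dom} with $\nu_2=1$ gives $\rho(T^*)=\sqrt\eta$. The bound $\rho(T)<1$ in Proposition~\ref{prop:conv} therefore cannot be replaced by any smaller constant.

\section{Conclusion}\label{sec:concl}

Uniqueness and convergent pass-through in logit oligopoly depend on the structure of ownership as well as on demand. They extend to passive cross-ownership and to symmetric positive semidefinite weights. Under common ownership with proportional control and nonproportional shareholdings, ruling out weights above one is always necessary, and it is sufficient exactly up to three firms.

These conditions involve only the matrix of weights, so they can be checked before demand is estimated. When they fail, $\rho(T)$ can still be computed from the weights and observed firm shares, although this checks only the observed equilibrium. A full characterization of convergent common-ownership weights for four or more firms remains open, as does the largest outside share at which weights in $[0,1]$ can produce a fold.

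\paragraph{Disclosure of AI Use}
This paper was written by an AI model. Every number in it follows from the displayed formulas, and no simulation was used.

\part*{Appendix}
\appendix
\section{Proofs}

The first two proofs reduce the pricing game to the feedback matrix. The third locates its eigenvalues for the convergent classes. The rest construct the counterexamples and derive the applications. Auxiliary symbols are local to each proof unless a later proof refers to them.

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

\paragraph{Part (i).}
The argument is the usual one for maximizing a ratio \citep{dink}. Fix rivals' prices and write $\mu_j=p_j-c_j$. There are constants $H\geq1$ and $K$ such that
\[
\Pi_f=\frac{K+\sum_{j\in\mathcal J_f}\mu_je^{\delta_j-c_j-\mu_j}}{H+\sum_{j\in\mathcal J_f}e^{\delta_j-c_j-\mu_j}} .
\]
For real $y$, the difference $\Pi_f-y$ has the sign of $K-yH+\sum_j(\mu_j-y)e^{\delta_j-c_j-\mu_j}$. This expression is uniquely maximized by setting every $\mu_j=1+y$. Its maximum, $K-yH+\sum_je^{\delta_j-c_j-1-y}$, decreases strictly from $+\infty$ to $-\infty$ in $y$. Let $y^*$ be its zero. Then $\Pi_f\leq y^*$, with equality exactly when every $\mu_j=1+y^*$. Conversely, if every $\mu_j=1+\Pi_f$, then $y=\Pi_f$ is a zero of the maximum, so $\Pi_f=y^*$.

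\paragraph{Part (ii).}
Define $d_f$ by $e^{d_f}=\sum_{j\in\mathcal J_f}e^{\delta_j-c_j}$. Every $d\in\mathbb R^F$ arises from some market. By part (i), Nash equilibria correspond to solutions of
\begin{equation}\label{eq:fixed}
m=\Phi(m,d):=\one+\Omega\widehat Sm,\qquad S_f=\frac{e^{d_f-m_f}}{1+\sum_ge^{d_g-m_g}} .
\end{equation}
If $m\gg0$, then $\Omega\widehat Sm\ll m$ implies $\rho(\Omega\widehat S)<1$. Conversely, for $S\in\mathcal S$ the vector $m=\sum_{n\geq0}(\Omega\widehat S)^n\one\geq\one$ solves \eqref{eq:fixed} with
\begin{equation}\label{eq:d}
d_f=\log(S_f/s_0)+m_f .
\end{equation}
If no weight exceeds one, the row sums of $\Omega\widehat S$ are at most $1-s_0$. In that case $\mathcal S$ is the whole open simplex, and every solution of \eqref{eq:fixed} satisfies $1\leq m_f\leq1/s_0$.

\paragraph{Part (iii).}
The first-order condition for $p_j$, divided by $s_j(1-s_j)$, is
\[
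\frac{1-(p_j-c_j)+\Pi_{f(j)}}{1-s_j}=0 .
\]
At an equilibrium, for $k\in\mathcal J_g$,
\[
\frac{\partial\Pi_f}{\partial p_k}=s_k\bigl[\Omega_{fg}(1-m_g)+\Pi_f\bigr]=s_k(\Pi_f-\Omega_{fg}\Pi_g),\qquad
\frac{\partial\Pi_f}{\partial c_k}=-\Omega_{fg}s_k .
\]
Up to the row factors $1/(1-s_j)$, the price Jacobian is $T^{\mathcal J}-I$ and the cost Jacobian is $\Psi_0$. Since $T^{\mathcal J}$ has zero diagonal, expansion around the diagonal gives the stated series.

Let $U_{jf}=\mathbf1\{j\in\mathcal J_f\}$ and $V_{fj}=U_{jf}s_j/S_f$, so that $VU=I$. Then $T^{\mathcal J}=UTV$ has the same nonzero eigenvalues as $T$. Likewise $\Psi_0=I-U\Omega\widehat SV$ is invertible, because $\rho(\Omega\widehat S)<1$. The series therefore converges if and only if $\rho(T)<1$. At a regular equilibrium the implicit function theorem gives the formula for $\Psi$, and
\begin{equation}\label{eq:firmPsi}
\Psi U=U\overline\Psi,\qquad \overline\Psi:=(I-T)^{-1}(I-\Omega\widehat S).
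\end{equation}
Summing the price derivatives over $k\in\mathcal J_g$ also shows that $\partial\Phi/\partial m^\top=T$ at a fixed point. \qed

\subsection{Proof of Lemma~\ref{lem:index}}\label{app:index}

I use two standard facts \citep{gp,vives}. First, suppose a smooth map $\Phi$ sends a compact box into its interior and $\det(I-\Phi')\neq0$ at each fixed point. Then the fixed points are finite in number and the signs of these determinants sum to one. Second, if zero is a regular value of a smooth map of $(m,d)$, then for almost every $d$ it is a regular value of the map of $m$ alone.

For $m\geq0$ we have $0\leq S_gm_g\leq e^{d_g-1}$. For large $R$, the map $\Phi(\cdot,d)$ thus sends the whole nonnegative orthant into the interior of $[0,R]^F$. If $\Omega$ is convergent, $\det(I-T)>0$ at every fixed point, so there is exactly one.

Now suppose $\det(I-T)<0$ at $S\in\mathcal S$. By the implicit function theorem, an equilibrium with negative determinant exists for all $d$ in an open set. At that equilibrium $T$ has a real eigenvalue above one, so the expansion diverges. The derivative of $m-\Phi(m,d)$ in the direction $(\xi,\xi)$ is $(I-\Omega\widehat S)\xi$, and this matrix is invertible at every equilibrium. Hence all equilibria are regular for almost every $d$. For such a $d$ in the open set, the signs can sum to one only if there are at least two further equilibria. All three persist under small changes in the market. This proves (i).

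For (ii), note that $tS\in\mathcal S$ for $t\in(0,1]$. Along this segment $\det(I-T)$ is a continuous rational function of $t$. It tends to one as $t\to0$ and is negative at $t=1$, so it changes sign at an isolated zero $t^*$. Since $\det(I-t^*\Omega\widehat S)\neq0$, equation \eqref{eq:firmPsi} gives $|\det\overline\Psi|\to\infty$ as $t\to t^*$.

Finally, suppose a principal submatrix has a fold at shares $S'$. Give its firms those shares and let the other firms' shares tend to zero. Then $\rho(\Omega\widehat S)$ tends to its value for the submatrix, so $S\in\mathcal S$ eventually and markups converge. The other firms' columns of $T$ tend to zero. Hence $\det(I-T)$ tends to its negative value for the submatrix. \qed

\subsection{Proof of Proposition~\ref{prop:conv}}\label{app:conv}

No weight exceeds one in any of the three cases. By \eqref{eq:ident} and $m_g\leq1/s_0$, the row sums of $T$ satisfy
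\begin{equation}\label{eq:rows}
h_f:=\sum_gT_{fg}=\sum_g\Omega_{fg}\widetilde S_g\in[0,1),\qquad
\widetilde S_g:=S_g(1-s_0m_g)\in[0,S_g].
\end{equation}
In particular, $\rho(T)<1$ whenever $T$ is nonnegative.

\paragraph{Part (i).}
Transitivity makes $T$ nonnegative by \eqref{eq:T}. For cross-ownership, consider the Markov chain that moves from $g$ to $f$ with probability $A_{fg}$ and stops with the remaining probability. Then $B_{fg}$ is the expected number of visits to $f$ starting from $g$, and $\Omega_{fg}=B_{fg}/B_{ff}$ is the probability of ever reaching $f$ from $g$. Thus $\Omega_{fg}\leq1$. One way to reach $f$ from $h$ is to reach $g$ and then $f$, so $\Omega_{fh}\geq\Omega_{fg}\Omega_{gh}$.

\paragraph{Part (ii).}
With equal concentration, $\Omega$ is a positive multiple of $G$ and so is symmetric positive semidefinite. For any symmetric positive semidefinite $\Omega$, write $\Omega_{fg}=a_f^\top a_g$ with unit vectors $a_f$. Let $P=\sum_f\pi_fa_f$, so that $a_f^\top P=\Pi_f>0$. Put $M=|P|>0$ and $e=P/M$, and decompose
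\[
a_f=t_fe+b_f,\qquad t_f=\Pi_f/M\in(0,1],\qquad b_f\perp e,\qquad |b_f|^2=1-t_f^2 .
\]
Since $\pi_f=S_f(1+Mt_f)$, the components of $P$ along and orthogonal to $e$ give
\begin{equation}\label{eq:moments}
\mu+M\sum_fS_ft_f^2=M,\qquad \sum_fS_f(1+Mt_f)b_f=0,\qquad\text{where }\mu:=\sum_fS_ft_f<1 .
\end{equation}

By \eqref{eq:ident}, $T$ has the same nonzero eigenvalues as
\[
P\Bigl(\sum_fS_fa_f\Bigr)^{\!\top}-\sum_fS_f\Pi_fa_fa_f^\top=M\sum_fS_f(e-t_fa_f)a_f^\top .
\]
Set $w_f=MS_f(1-t_f^2)\geq0$. Relative to $e$ and $e^\perp$, this matrix has the block form $\left(\begin{smallmatrix}\tau&u^\top\\v&-C\end{smallmatrix}\right)$, where
\[
\tau=\sum_fw_ft_f,\qquad u=\sum_fw_fb_f,\qquad v=-M\sum_fS_ft_f^2b_f,\qquad C=M\sum_fS_ft_fb_fb_f^\top .
\]
The matrix $C$ is positive semidefinite with trace $\tau$, so its eigenvalues lie in $[0,\tau]$. By \eqref{eq:moments}, $N:=\sum_fw_f=\mu-Ms_0$. Hence $0\leq\tau\leq N<\mu<1$.

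The main step is the inequality
\begin{equation}\label{eq:coupling}
|u|\,|v|<1-\tau .
\end{equation}
Let $\epsilon=1/(1+M)$. Add $M\epsilon$ times the second identity in \eqref{eq:moments} to $v$. Because $\epsilon(1+Mt)-t^2=(1-t)(t+\epsilon)$, this yields
\[
v=\sum_fw_f\,\frac{t_f+\epsilon}{1+t_f}\,b_f,\qquad 0<\frac{t_f+\epsilon}{1+t_f}\leq\frac{1+\epsilon}2 .
\]
The Cauchy--Schwarz inequality and $1-t^2\leq2(1-t)$ now give
\[
|u|\,|v|\leq\frac{1+\epsilon}2\Bigl(\sum_fw_f|b_f|\Bigr)^2
\leq\frac{1+\epsilon}2\,N\sum_fw_f(1-t_f^2)\leq(1+\epsilon)N(N-\tau).
\]
Also $\mu^2\leq\sum_fS_ft_f^2=1-\mu/M$, so $\epsilon N\leq\mu/M\leq1-\mu^2\leq2(1-N)$. Therefore
\[
|u|\,|v|\leq(2-N)(N-\tau)=(N-\tau)+(1-N)(N-\tau)<1-\tau,
\]
which is \eqref{eq:coupling}.

Suppose $\lambda\in\mathbb C$ is an eigenvalue with $|\lambda|\geq1$. Then $\lambda I+C$ is invertible, and taking a Schur complement gives $\lambda-\tau=u^\top(\lambda I+C)^{-1}v$. As $C$ is symmetric,
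\[
|\lambda-\tau|\cdot\min_{0\leq z\leq\tau}|\lambda+z|\leq|u|\,|v| .
\]
Both factors on the left are at least $1-\tau$. The second is at least one if $\operatorname{Re}\lambda\geq0$, and the first is at least one if $\operatorname{Re}\lambda\leq0$. Their product is thus at least $1-\tau$, contradicting \eqref{eq:coupling}.

\paragraph{Part (iii).}
For $F\leq2$, weights in $[0,1]$ are transitive and part (i) applies. Let $F=3$ and $Y=\sum_f\pi_f$, so that $0<\Pi_f\leq Y$. The characteristic polynomial of $T$ is $\lambda^3-k_1\lambda-k_0$, where
\[
k_1=T_{12}T_{21}+T_{13}T_{31}+T_{23}T_{32},\qquad k_0=T_{12}T_{23}T_{31}+T_{13}T_{32}T_{21} .
\]
I show that $k_0\geq0$, that $k_0+k_1<1$, and that $k_0-k_1<1$ whenever $T$ has a negative entry. In that case $|k_0|+|k_1|<1$, which excludes roots with $|\lambda|\geq1$. The nonnegative case is covered by \eqref{eq:rows}.

\medskip\noindent\emph{Step 1: $k_0\geq0$.}
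By \eqref{eq:ident} and the rank-one determinant formula,
\[
k_0=\det T=\det\Omega\cdot\det D\cdot\Bigl(\sum_f\frac{\pi_f}{\Pi_f}-1\Bigr).
\]
The first factor is nonnegative by \eqref{eq:gram}, and the last is nonnegative because $\Pi_f\leq Y$.

\medskip\noindent\emph{Step 2: $k_0+k_1<1$.}
The function $\det(I-T)=1-k_1-k_0$ is continuous on the open simplex and tends to one as $S\to0$. It suffices to show that it never vanishes.

Suppose $Tv=v$ for a real $v\neq0$, with sign chosen so that $x_0:=S^\top v\geq0$. Set $x_f=x_0-v_f$ and $u=(\pi S^\top-D)v$. Then $v=\Omega u$, so $u\neq0$. Let $E=\one\one^\top-\Omega$, which has zero diagonal and entries in $[0,1]$, and let $\bar x=x_0-\sum_fu_f$. We have
\begin{equation}\label{eq:kernel}
u_f=S_f(x_0+\Pi_fx_f),\qquad x_f=x_0-(\Omega u)_f=\bar x+(Eu)_f .
\end{equation}
Define $\omega_0=s_0(1+Y)>0$ and $\omega_f=S_f(Y-\Pi_f)\geq0$. These four numbers sum to one, since $\sum_fS_f\Pi_f=Y-(1-s_0)$. Using $\sum_fS_fx_f=-s_0x_0$,
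\begin{equation}\label{eq:average}
\bar x=s_0x_0-\sum_fS_f\Pi_fx_f=\omega_0x_0+\sum_f\omega_fx_f .
\end{equation}
Equivalently, $\omega_0\sum_fu_f+\sum_f\omega_f(Eu)_f=0$. So $u$ has both a positive and a negative entry. Up to relabeling there are two cases.

Suppose first that $u_3<0\leq u_1,u_2$. By \eqref{eq:kernel},
\[
\bar x\leq x_3<-x_0/\Pi_3\leq-x_0/Y\leq0\leq x_0 .
\]
Since $\omega_0>0$, equation \eqref{eq:average} forces $x_1<\bar x$ or $x_2<\bar x$; say the latter. Then $u_2<S_2x_0(1-\Pi_2/Y)=\omega_2x_0/Y\leq x_0/Y$, and so $x_1\leq\bar x+u_2<0$. All three $x_f$ are therefore negative. The first equality in \eqref{eq:average} gives $\bar x>0$, a contradiction.

Suppose next that $u_1,u_2<0<u_3$. Then $x_1,x_2<0$. From $0>x_1=x_0-(\Omega u)_1>x_0-u_3$ we get $u_3>x_0$, and then \eqref{eq:kernel} gives $x_3>0$. The vector $z=(u_1,u_2,u_3-x_0)^\top$ has signs $(-,-,+)$. Its image has entries $(\Omega z)_f=(1-\Omega_{f3})x_0-x_f$, with signs $(+,+,-)$. Hence $z^\top Gz=\sum_fG_{ff}z_f(\Omega z)_f<0$, although $G$ is positive semidefinite.

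\medskip\noindent\emph{Step 3: $k_0-k_1<1$ if $T$ has a negative entry.}
Transitivity must fail, and it can fail only at three distinct indices. Label the intermediate firm as 1. For $f,g\in\{2,3\}$ define
\[
R_{fg}=\Omega_{fg}-\Omega_{f1}\Omega_{1g}=\frac{G_{fg}-G_{f1}G_{1g}/G_{11}}{G_{ff}} .
\]
The matrix $(G_{ff}R_{fg})$ is a Schur complement of $G$, so it is symmetric and positive semidefinite. One of $R_{23},R_{32}$ is negative, and hence both are. Consequently
\[
\Omega_{23}\leq\min\{\Omega_{21},\Omega_{13}\},\qquad \Omega_{32}\leq\min\{\Omega_{31},\Omega_{12}\}.
\]
By \eqref{eq:T}, the entries $T_{12},T_{13},T_{23},T_{32}$ are then nonnegative, and $T_{13}\geq S_3\pi_1R_{33}$.

The remaining entries are $T_{f1}=S_1(R_{f2}\pi_2+R_{f3}\pi_3)$ for $f=2,3$. Semidefiniteness gives $\sum_{f=2,3}G_{ff}\pi_fT_{f1}\geq0$, so they are not both negative. Label the firms so that $T_{21}=-r<0\leq T_{31}$. Then $T_{23}=h_2+r$, and
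\begin{equation}\label{eq:diff}
k_0-k_1=r(T_{12}-T_{32})+r(T_{12}T_{31}-T_{13}T_{32})+(h_2T_{12}-T_{13})T_{31}-h_2T_{32}.
\end{equation}

Three estimates control the first two terms. First, $T_{13}\geq0$ means $\Omega_{13}\Pi_3\leq\Pi_1$, so $\Omega_{13}m_3\leq m_1$. Thus $r\leq-S_1R_{23}\pi_3\leq S_1S_3\Omega_{13}m_3\leq S_3\pi_1$, and
\[
rR_{33}\leq T_{13}.
\]
Second, $T_{31}\geq0$ means $\Pi_3\geq\Omega_{31}\Pi_1$. Together with $\Omega_{32}\leq\Omega_{31}\Omega_{12}$ this gives $T_{32}\geq\Omega_{31}T_{12}$, so
\[
T_{12}-T_{32}\leq(1-\Omega_{31})T_{12}\leq R_{33}T_{12}.
\]
Third, by the same inequality and \eqref{eq:rows},
\begin{align*}
T_{12}T_{31}-T_{13}T_{32}=T_{12}h_3-h_1T_{32}&\leq T_{12}(h_3-\Omega_{31}h_1)\\
&=T_{12}(R_{32}\widetilde S_2+R_{33}\widetilde S_3)\leq R_{33}T_{12}.
\end{align*}
Since $h_2$ and $T_{31}$ lie in $[0,1)$, substitution in \eqref{eq:diff} yields
\[
k_0-k_1\leq2T_{12}T_{13}+\max\{T_{12}-T_{13},0\}.
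\]
Recall that $T_{12}+T_{13}=h_1<1$. If $T_{12}\leq T_{13}$, the right side is below $1/2$. Otherwise it equals $T_{12}+(2T_{12}-1)T_{13}\leq h_1<1$. \qed

\subsection{Proof of Lemma~\ref{lem:dom}}\label{app:dom}

The matrix $T^*$ is continuous in $\nu$, so it suffices to treat $\nu\gg0$ with $\bar\nu<1$. For large $M$, set $S_g=\sigma_g/M$ for $g\geq2$ and solve
\[
m_f=1+\Omega_{f1}M+\frac1M\sum_{g\geq2}\Omega_{fg}\sigma_gm_g\qquad(f\geq2).
\]
The coefficient matrix on the right is nonnegative and $O(1/M)$. The solution therefore has $m_f\geq1$ and $m_f/M\to\Omega_{f1}$, and $\pi_g:=S_gm_g\to\sigma_g\Omega_{g1}$. Put $\pi_1=M$, $m_1=1+M+\sum_{g\geq2}\Omega_{1g}\pi_g$, and $S_1=M/m_1$. Then $m=\one+\Omega\widehat Sm$ with $m\gg0$, and
\[
Ms_0\to1+\sum_{g\geq2}\sigma_g\Omega_{1g}\Omega_{g1}-\sum_{g\geq2}\sigma_g=1-\bar\nu>0 .
\]
So $S\in\mathcal S$ for large $M$. Since $\Pi_f/M\to\Omega_{f1}$ for every $f$, equation \eqref{eq:T} gives $T_{fg}\to T^*_{fg}$ for $g\geq2$. By \eqref{eq:ident}, row $f$ of $T$ sums to $(\Omega S)_f-s_0\Pi_f\to\Omega_{f1}-(1-\bar\nu)\Omega_{f1}=\bar\nu\,\Omega_{f1}$. \qed

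\subsection{Proofs of Proposition~\ref{prop:fold} and Corollary~\ref{cor:three}}\label{app:fold}

\paragraph{Part (i).}
By Lemma~\ref{lem:index} it suffices to consider the two firms alone, labeled so that $\Omega_{21}>1$. Lemma~\ref{lem:dom} with $\nu_2=1$ gives $T^*_{12}=1$ and $T^*_{21}=\Omega_{21}$. Thus $\det(I-T^*)=1-\Omega_{21}<0$.

\paragraph{Part (ii).}
The stakes give
\[
\Omega=\begin{pmatrix}
1&\frac{101}{102}&\frac{100}{102}&\frac1{102}\\[3pt]
\frac{101}{102}&1&\frac{100}{102}&\frac1{102}\\[3pt]
1&1&1&0\\
1&1&0&1
\end{pmatrix}.
\]
Apply Lemma~\ref{lem:dom} with $\nu_2=\nu_3=\nu_4=1/3$. Then
\[
T^*_{43}=\sigma_3=17,\qquad T^*_{34}=\sigma_4=\frac{34}{101},\qquad
T^*_{32}=T^*_{42}=\frac{1}{3(1+101/102)}=\frac{34}{203}=:\gamma .
\]
The row sums of $I-T^*$ are $(0,\frac1{102},0,0)$. Replacing its second column by these sums shows that $\det(I-T^*)$ is $\frac1{102}$ times the principal minor on firms $\{1,3,4\}$. That submatrix has row sums $(\frac13,\gamma,\gamma)$. Replacing its first column by them gives
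\[
\det(I-T^*)=\frac1{102}\det\begin{pmatrix}
\frac13&-\frac13&-\frac13\\[2pt]
\gamma&1&-\sigma_4\\
\gamma&-\sigma_3&1
\end{pmatrix}
=\frac{1-\sigma_3\sigma_4+\gamma(2+\sigma_3+\sigma_4)}{306}.
\]
Here $\sigma_3\sigma_4=578/101>5$, while $\gamma<1/5$ and $2+\sigma_3+\sigma_4<20$. The determinant is negative. \qed

\paragraph{The corollary.}
For $F\leq3$, (a) implies (b) by Proposition~\ref{prop:conv}(iii). For every $F$, (b) implies (c) by Lemma~\ref{lem:index}. If (a) fails, nonproportionality and Proposition~\ref{prop:fold}(i) give a fold, so (c) fails. For $F\geq4$, take the four firms of part (ii) and add $F-4$ firms, each held by a separate new investor. No two shareholdings are proportional and (a) holds, but $\Omega$ has a fold by Lemma~\ref{lem:index}. \qed

\subsection{Proof of Proposition~\ref{prop:sym}}\label{app:sym}

The vector $(0,1,-1)^\top$ is an eigenvector of $\Omega$ with eigenvalue $L\varepsilon>0$. On its orthogonal complement, $\Omega$ has positive trace and determinant $2-L\varepsilon-2(1-\varepsilon)^2=\varepsilon(4-2\varepsilon-L)$. This proves the semidefiniteness criterion. Convergence for $L<4$ and small $\varepsilon$ follows from Proposition~\ref{prop:conv}(ii).

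Apply Lemma~\ref{lem:dom} with $\nu_2=\nu_3=\nu\leq1/2$. With $X=\nu L(1-\varepsilon)/(2-\varepsilon)$,
\[
T^*=\begin{pmatrix}
0&\nu&\nu\\
2\nu(1-\varepsilon)-X&0&X\\
2\nu(1-\varepsilon)-X&X&0
\end{pmatrix}.
\]
The vector $(0,1,-1)^\top$ has eigenvalue $-X$. Setting $\nu=1/2$ proves \eqref{eq:lower}, whose right side exceeds one if $L>4$ and $\varepsilon$ is small.

As $\varepsilon\to0$, the eigenvalues of $T^*$ tend to $2\nu$, $-\nu L/2$, and $\nu(L-4)/2$. The first belongs to the vector $\one$, and the last follows from the zero trace. Hence
\[
\det(I-T^*)\to(1-2\nu)\Bigl(1+\frac{\nu L}2\Bigr)\Bigl(1-\frac{\nu(L-4)}2\Bigr).
\]
If $L>8$, this limit is negative for any $\nu$ with $2/(L-4)<\nu<1/2$. \qed

\subsection{Proof of Proposition~\ref{prop:exp}}\label{app:exp}

Firm 1 has mutual weight one with every firm. Divide the other $4n$ firms into $n$ blocks, each consisting of two pairs. Two of these firms have mutual weight one if they lie in different pairs of the same block, and zero otherwise.

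Let $M=36n^2$ and $b\in(0,1]$. Assign profit $M$ to firm 1. In each block, assign profit $2$ to both firms of one pair and profit $b$ to both firms of the other. Define $m=\one+\Omega\pi$ and $S_f=\pi_f/m_f$. With $Z=2n(2+b)\leq6n$, the three kinds of firm have markups
\[
1+M+Z,\qquad M+3+2b,\qquad M+5+b .
\]
Because $Z^2<1+M$,
\[
\sum_{f\geq2}S_f<\frac Z{1+M}<\frac{1+Z}{1+M+Z}=1-S_1 .
\]
So $S\in\mathcal S$, and these markups form an equilibrium of the market defined by \eqref{eq:d}. The difference in $d_f$ between a firm earning $2$ and a firm earning $b$ is
\[
\log\frac2b+\log\frac{M+5+b}{M+3+2b}+b-2 .
\]
It tends to $+\infty$ as $b\to0$, and at $b=1$ it is less than $\log(12/5)-1<0$. Choose $b\in(0,1)$ at which it vanishes.

All $4n$ small firms then have the same $d_f$, although the two pairs in a block have different markups. Exchanging the two pairs of any block leaves both $\Omega$ and $d$ unchanged, so it maps solutions of \eqref{eq:fixed} to solutions. The $2^n$ subsets of blocks give $2^n$ distinct equilibria. \qed

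\subsection{Proof of Proposition~\ref{prop:tax}}\label{app:tax}

By \eqref{eq:firmPsi}, $\Psi\one=U\overline\Psi\one$ and $\mathbf s^\top\Psi\one=S^\top\overline\Psi\one$. By \eqref{eq:ident}, $\one-\Omega S=(I-T)\one-s_0\Pi$. Therefore
\begin{equation}\label{eq:uniform}
\overline\Psi\one=(I-T)^{-1}(\one-\Omega S)=\one-s_0(I-T)^{-1}\Pi .
\end{equation}
Since $I+\Omega D=I-T+\Pi S^\top$, the rank-one determinant formula gives
\[
\det(I+\Omega D)=\det(I-T)\bigl[1+S^\top(I-T)^{-1}\Pi\bigr].
\]
Combining the last two displays proves \eqref{eq:tax}.

For transitive weights at most one, $(I-T)^{-1}\geq I$ entrywise, $\one-\Omega S\gg0$, and $\Pi\gg0$. The two expressions in \eqref{eq:uniform} then place every entry strictly between zero and one.

Under common ownership all principal minors of $\Omega$ are nonnegative, so $\det(I+\Omega D)\geq1$. If $\Omega$ has a fold, consider the segment used in Appendix~\ref{app:index}. There $\det(I-T)$ changes sign at an isolated zero while $s_0$ stays bounded away from zero. The right side of \eqref{eq:tax} tends to $-\infty$ on one side of that zero and to $+\infty$ on the other. \qed

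\subsection{Proof of Corollary~\ref{cor:merger}}\label{app:merger}

For distinct $f,g,h$, the product $\Omega_{fg}\Omega_{gh}$ is positive only if all three firms belong to the group, and then $\Omega_{fh}=\eta\geq\eta^2$. The weights are thus transitive and at most one. Proposition~\ref{prop:conv}(i) and Lemma~\ref{lem:index} give convergence, regularity, and uniqueness. Near each $\eta$ the implicit function theorem provides a smooth branch of solutions to \eqref{eq:fixed}. By uniqueness, this branch coincides with the equilibrium on $[0,1]$. \qed

\end{document}
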